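\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{d_\mathrm{TV}}
\newcommand{\KL}{D_\mathrm{KL}}
\newcommand{\ve}{\epsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\title{Convergence of Product Denoisers through\\ Counting Pairs of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models update many coordinates in parallel, at the price of ignoring their correlations within each step. Hayakawa et al.\ (2025) state that, with exact marginals and $N$ equal steps, the resulting total variation error is $O(1/N)$, and that this order is attained on two bits. In this paper, (i) we give short proofs of both bounds for data distributions with full support, and (ii) we show that the upper bound as formally stated, with no condition on the support, is false. The correct worst-case rate is $(\log N)/N$, and the same proofs give it. Our upper bound counts pairs of coordinates that change in the same step, and uses neither reverse transition rates nor Taylor expansions. Our lower bound uses a chain on which the sampler errs at just one state, by the determinant of a $2\times2$ table. Under exactly the original assumptions, we also recover the rate $1/N$ for every data distribution by spacing the timesteps quadratically.
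\end{abstract}

\section{Introduction}

Discrete diffusion models \citep{austin,campbell} generate text and other categorical data by reversing a Markov chain that corrupts each coordinate independently. The exact reverse transition is a joint distribution over exponentially many states. Practical samplers therefore replace it with the product of its marginals, a scheme known as \emph{analytical sampling} \citep{sun} or Tweedie $\tau$-leaping \citep{lou}.

The cost of this replacement is the subject of the central theorem of \citet{di4c}, given informally as their Theorem~1 and formally as their Theorem~3. It asserts that the error after $N$ equal steps is $O(1/N)$ in total variation, and that some example on two bits has error $\Omega(1/N)$. The theorem motivates their distillation method, Di4C. Its proof, however, is long. The upper bound constructs the reverse transition rates, differentiates the reverse kernel twice, and expands a product of Taylor approximations. The lower bound solves a recurrence over several pages.

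In this paper, we replace both arguments with elementary ones. Doing so reveals that the formal statement needs a correction, so that it cannot be proved literally as written. We make three contributions.

\medskip\noindent
\textbf{Upper bound:} We bound the error of one step by the expected number of \emph{pairs} of coordinates that change in it. This yields $O(1/N)$ for data with full support and $O((\log N)/N)$ for all data (Theorem~\ref{thm:rate}(a)). The forward rates need not be differentiable.

\medskip\noindent
\textbf{Lower bound:} A single family of examples on two bits attains both rates (Theorem~\ref{thm:rate}(b)). It proves the original $\Omega(1/N)$ assertion in full, and it disproves the original $O(1/N)$ assertion for unrestricted data.

\medskip\noindent
\textbf{Further guarantees:} Full support is not needed for the rate $1/N$ in masked diffusion, or when the timesteps are quadratically spaced (Proposition~\ref{prop:zeros}). We also include the distillation guarantee of Di4C (Theorem~\ref{thm:distil}), which holds unchanged.

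\medskip
We fix the setting in Section~\ref{sec:prelim}, state the results in Section~\ref{sec:theory}, compare with the literature in Section~\ref{sec:related}, and conclude in Section~\ref{sec:conclusion}. Complete proofs are in the appendix, where Theorem~\ref{thm:rate} needs only Sections~\ref{sec:tv}, \ref{sec:upper} and~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Discrete diffusion models}

Let $\cS$ be a finite set and $\X=\cS^D$. The forward process $(\x_t)_{0\le t\le T}$ is a Markov chain on $\X$. We write $q_t$ for the law of $\x_t$ and $q_{t|s}$ for the law of $\x_t$ given $\x_s$, in either order of time. The data distribution is $q_0$. Throughout, the forward transitions factorize,
\[
 q_{t|s}(\y|\x)=\prod_{d=1}^D q^d_{t|s}(y^d|x^d),\qquad s\le t,
\]
and each factor is generated by a rate matrix $Q_t^d$ that is continuous on $[0,T]$. That is, it solves the Kolmogorov forward equation
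\[
 \partial_t q^d_{t|s}(b|a)=\sum_{c\in\cS} Q^d_t(b,c)\,q^d_{t|s}(c|a),
 \qquad q^d_{s|s}(\cdot|a)=\delta_a .
\]
This is the setting of Assumption~1 in \citet{di4c}. Their Theorem~3 also requires $Q^d_t$ to be continuously differentiable (their Assumption~2). They impose positivity of every $q_t$ (their Assumption~3) only on their lower-bound example.

Fix $L\ge\max_{t,d,a}|Q_t^d(a,a)|$, large enough that $\Lambda:=DLT\ge1$. Off-diagonal rates are nonnegative, so $\partial_tq^d_{t|s}(a|a)\ge-Lq^d_{t|s}(a|a)$, and hence
\begin{equation}\label{eq:hold}
 q^d_{t|s}(a|a)\ge e^{-L(t-s)}\ge 1-L(t-s).
\end{equation}
Theorem~\ref{thm:rate}(a) uses nothing else about the rates.

\subsection{Analytical sampling with product models}

For Markov kernels $P,P'$ and a distribution $\rho$ on $\X$, write $P\rho=\E_{\y\sim\rho}[P(\cdot|\y)]$, and let $P\circ P'$ be the kernel that applies $P'$ and then $P$. The \emph{product model} with exact marginals is
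\[
 p_{s|t}(\x|\y)=\prod_{d=1}^D\PP(x_s^d=x^d\mid \x_t=\y),\qquad s<t.
\]
If $q_t(\y)=0$, then $p_{s|t}(\cdot|\y)$ may be any distribution. Given timesteps $0=t_0<\dots<t_N=T$, the laws of the sampler and its final error are
\[
 \hat q_T=q_T,\qquad
 \hat q_{t_{i-1}}=p_{t_{i-1}|t_i}\,\hat q_{t_i},\qquad
 \Err_N=\TV(q_0,\hat q_0),
\]
where $\TV(\mu,\nu)=\max_{f:\X\to[0,1]}|\E_\mu f-\E_\nu f|$ is the total variation distance.

\section{Theoretical analysis}\label{sec:theory}

We first determine the worst-case size of $\Err_N$ for equal steps. We then give two settings in which zeros of $q_0$ do not affect the rate, and finally turn to distillation.

\subsection{Product models converge at rate $1/N$, up to a necessary logarithm}

Let $\gamma=\min_{\x}q_0(\x)$. With the convention $1/0=\infty$, set
\[
 \ell_N(\gamma)=\log\bigl(1+\min\{N,1/\gamma\}\bigr).
\]
This quantity is bounded in $N$ when $\gamma>0$, and equals $\log(N+1)$ when $\gamma=0$. Since $q_t\ge e^{-\Lambda}q_0$ by \eqref{eq:hold}, the condition $\gamma>0$ is equivalent to Assumption~3 of \citet{di4c}.

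\begin{eg}\label{eg}
Let $\cS=\{0,1\}$, $D=2$ and $T=1/2$. Each coordinate jumps from $0$ to $1$ at rate $1/(1-t)$ and never jumps back. For $\gamma\in[0,1/10]$, let
\[
 q_0(11)=\gamma,\qquad q_0(00)=q_0(01)=q_0(10)=\beta:=(1-\gamma)/3 .
\]
The rates are smooth on $[0,T]$. Thus Assumptions~1 and~2 of \citet{di4c} hold, and their Assumption~3 also holds when $\gamma>0$.
\end{eg}

\begin{thm}[Sharp rate of $N$-step analytical sampling]\label{thm:rate}
Let $N\ge1$ and $t_i=iT/N$.
\begin{itemize}
\item[(a)] For every forward process as in Section~\ref{sec:prelim} and every $q_0$,
\[
 \Err_N\le 8D^2|\cS|^D\Lambda^2\,\frac{\ell_N(\gamma)}{N}.
\]
\item[(b)] In Example~\ref{eg}, for every $\gamma\in[0,1/10]$,
\[
 \Err_N\ge\frac1{300}\,\frac{\ell_N(\gamma)}{N}.
\]
\end{itemize}
In particular, $\Err_N=O(1/N)$ if $q_0$ has full support, $\Err_N=O((\log N)/N)$ in general, and both orders are attained with $D=|\cS|=2$.
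\end{thm}

\begin{proof}[Proof (sketch)]
Every test function agrees with a sum of one-coordinate functions on the states within Hamming distance one of the current state. Such a sum has the same mean under $p_{s|t}$ and $q_{s|t}$, so only simultaneous changes of two coordinates contribute to the error. Under $q_{s|t}$ we count these forward in time, where the coordinates move independently. Under $p_{s|t}$ they are independent by definition. With full support, both expected counts are $O(1/N^2)$ per step. In general, the second is bounded by a telescoping sum of logarithms.

In Example~\ref{eg}, the two kernels differ only at the state $11$. Each step from there sends excess mass to the output $00$, and we add up these excesses. Sections~\ref{sec:upper} and~\ref{sec:lower} give the full proofs.
\end{proof}

For $\gamma>0$, Theorem~\ref{thm:rate} gives both conclusions of \citet[Theorem~3]{di4c}. For $\gamma=0$, part (b) gives $N\Err_N\to\infty$ under the hypotheses of that theorem, contradicting its upper bound. Their informal Theorem~1 is correct if positivity is counted among its regularity conditions.

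The step that fails in their proof is their Lemma~1, which claims that
\[
 \TV\bigl(q_{t-\ve|t}(\cdot|\y),p_{t-\ve|t}(\cdot|\y)\bigr)\le C\ve^2/q_t(\y)
\]
uniformly over $0<\ve\le t\le T$. Take Example~\ref{eg} with $\gamma=0$, $\y=11$ and $t=\ve\to0$. The posterior $q_{0|\ve}(\cdot|11)$ tends to the uniform law on $\{01,10\}$, so the left-hand side tends to $1/2$. The right-hand side tends to $0$, because $q_\ve(11)\sim2\ve/3$. The proof of that lemma treats the reverse rates as bounded, whereas they can be of order $1/q_t(\y)$.

\subsection{Masking or quadratic timesteps remove the logarithm}

By a \emph{masked diffusion} we mean a forward process in which the coordinates jump to an absorbing symbol that does not occur in the data, at i.i.d.\ times independent of $\x_0$. Example~\ref{eg} is not of this kind, since its absorbing symbol does occur in the data.

\begin{prop}[Rate $1/N$ without full support]\label{prop:zeros}
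In the setting of Section~\ref{sec:prelim}, the following hold.
\begin{itemize}
\item[(a)] For a masked diffusion with $t_i=iT/N$, we have $\Err_N\le2\Lambda^2/N$.
\item[(b)] If the rates are continuously differentiable on $[0,T]$ and $t_i=T(i/N)^2$, then $\Err_N\le C/N$, with $C$ independent of $N$ and $q_0$.
\end{itemize}
\end{prop}

The proof is in Section~\ref{sec:zeros}. Part (b) keeps the hypotheses and the rate of \citet[Theorem~3]{di4c}, and changes only the timesteps.

\subsection{The distillation guarantee is unaffected}

Let $p^\psi$ and $p^\theta$ be teacher and student kernels, and let $0=t_0<\dots<t_N=T$. Given any distribution $r_T$, define $r_{t_{n-1}}=p^\psi_{t_{n-1}|t_n}r_{t_n}$. The Di4C losses are the expected Kullback--Leibler (KL) divergences
\begin{align*}
 \cL_\mathrm{distil}&=\E_{\y\sim r_{t_1}}\KL\bigl(p^\psi_{0|t_1}(\cdot|\y)\,\big\Vert\,p^\theta_{0|t_1}(\cdot|\y)\bigr),\\
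 \cL_{\mathrm{consis},n}&=\E_{\y\sim r_{t_{n+1}}}\KL\bigl(p^\theta_{0|t_n}\circ p^\psi_{t_n|t_{n+1}}(\cdot|\y)\,\big\Vert\,p^\theta_{0|t_{n+1}}(\cdot|\y)\bigr).
\end{align*}

\begin{thm}[{\citealp[Theorem~2]{di4c}}]\label{thm:distil}
We have
\[
 \TV\bigl(r_0,\,p^\theta_{0|T}r_T\bigr)\le
 \frac1{\sqrt2}\Bigl(\cL_\mathrm{distil}^{1/2}+\sum_{n=1}^{N-1}\cL_{\mathrm{consis},n}^{1/2}\Bigr).
\]
\end{thm}

The original proof is already short, and Section~\ref{sec:distil} only condenses it. If $p^\psi=p$ and $r_T=q_T$, the distance from the one-step student to $q_0$ is at most the right-hand side plus $\Err_N$.

\section{Related work}\label{sec:related}

\paragraph{Convergence of discrete diffusion samplers.}
The closest work is \citet{di4c}, from which we take the problem and the reduction to one-step errors. Earlier, \citet{campbell} proved a first-order total variation bound for $\tau$-leaping under a positivity assumption. Both papers use the fact that only one coordinate moves in infinitesimal time, and our Lemma~\ref{lem:step} is a finite-step form of that idea.

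For masked diffusion, \citet{liang26} prove upper and lower total variation bounds for the Euler sampler. Their lower bound also exploits coordinates updated in the same step, and we claim no novelty for the rate in Proposition~\ref{prop:zeros}(a). \citet{wan} and \citet{li} bound the total variation error of Euler-type schemes for discrete flows with early stopping. In KL divergence, \citet{lavenant} give simple proofs for masking, and \citet{wainwright} and \citet{dmitriev} give guarantees that cover uniform noise and adapt to the data. These results concern particular noise families, and their dependence on $D$ is far better than ours. However, a KL bound of order $1/N$ gives only $N^{-1/2}$ in total variation through Pinsker's inequality. We are not aware of an earlier proof that the logarithm in Theorem~\ref{thm:rate} is necessary.

\paragraph{Origins of the proof techniques.}
The additive approximation in Lemma~\ref{lem:step} is the first-order part of the anchored decomposition of a multivariate function \citep{kuo}. The two pair counts that result resemble the terms $b_1$ and $b_2$ in Chen--Stein Poisson approximation \citep{arratia}. Bounding a sum of relative increments by a logarithm is a standard device. The proof of Proposition~\ref{prop:zeros}(b) is a one-sided version of the inequality of \citet{glaeser} for nonnegative functions. Its timesteps are in the spirit of the Fisher--Rao schedules of \citet{zhang}. We do not use any of these results as a black box.

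\section{Conclusion}\label{sec:conclusion}

We derived the convergence rate of analytical sampling by counting pairs of jumps, and matched it with one example on two bits. With equal steps, the worst-case rate is $1/N$ for data with full support and $(\log N)/N$ for unrestricted data. The qualitative conclusion of \citet{di4c} stands: product models recover the data distribution, but need many steps to do so.

Theorem~\ref{thm:rate} is sharp in $N$ and $\gamma$, but its constant, like the original one, is exponential in $D$. We have also assumed exact marginals, as the original theorem does.

\begin{thebibliography}{99}\small

\bibitem[Arratia et~al.(1989)]{arratia}
R.~Arratia, L.~Goldstein, and L.~Gordon.
Two moments suffice for Poisson approximations: the Chen--Stein method.
\emph{Annals of Probability}, 17:9--25, 1989.

\bibitem[Austin et~al.(2021)]{austin}
J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow, and R.~van~den Berg.
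Structured denoising diffusion models in discrete state-spaces.
In \emph{NeurIPS}, 2021.

\bibitem[Campbell et~al.(2022)]{campbell}
A.~Campbell, J.~Benton, V.~De~Bortoli, T.~Rainforth, G.~Deligiannidis, and A.~Doucet.
A continuous time framework for discrete denoising models.
In \emph{NeurIPS}, 2022.

\bibitem[Dmitriev et~al.(2026)]{dmitriev}
D.~Dmitriev, Z.~Huang, and Y.~Wei.
Provably adaptive sampling with uniform and remasking discrete diffusion models.
arXiv:2608.23554, 2026.

\bibitem[Glaeser(1963)]{glaeser}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem[Hayakawa et~al.(2025)]{di4c}
S.~Hayakawa, Y.~Takida, M.~Imaizumi, H.~Wakaki, and Y.~Mitsufuji.
Distillation of discrete diffusion through dimensional correlations.
In \emph{ICML}, PMLR 267:22259--22297, 2025. arXiv:2410.08709.

\bibitem[Kuo et~al.(2010)]{kuo}
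F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
On decompositions of multivariate functions.
\emph{Mathematics of Computation}, 79:953--966, 2010.

\bibitem[Lavenant and Zanella(2025)]{lavenant}
H.~Lavenant and G.~Zanella.
Error bounds and optimal schedules for masked diffusions with factorized approximations.
arXiv:2510.25544, 2025.

\bibitem[Li et~al.(2026)]{li}
Y.~Li, R.~Qiu, and Z.~Yu.
On the statistical convergence of discrete diffusion models.
arXiv:2612.01701, 2026.

\bibitem[Liang et~al.(2026)]{liang26}
Y.~Liang, Z.~Tan, N.~Shroff, and Y.~Liang.
Sharp convergence rates for masked diffusion models.
arXiv:2602.22505, 2026.

\bibitem[Lou et~al.(2024)]{lou}
A.~Lou, C.~Meng, and S.~Ermon.
Discrete diffusion modeling by estimating the ratios of the data distribution.
In \emph{ICML}, 2024.

\bibitem[Sun et~al.(2023)]{sun}
H.~Sun, L.~Yu, B.~Dai, D.~Schuurmans, and H.~Dai.
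Score-based continuous-time discrete diffusion models.
In \emph{ICLR}, 2023.

\bibitem[Wainwright(2026)]{wainwright}
M.~J. Wainwright.
The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling.
arXiv:2608.28949, 2026.

\bibitem[Wan et~al.(2026)]{wan}
Z.~Wan, Y.~Ouyang, L.~Xie, H.~Zha, F.~Fang, and G.~Cheng.
Corrected samplers for discrete flow models.
arXiv:2601.22519, 2026.

\bibitem[Zhang and Syed(2025)]{zhang}
L.~Zhang and S.~Syed.
The cosine schedule is Fisher--Rao-optimal for masked discrete diffusion models.
arXiv:2508.04884, 2025.

\end{thebibliography}

\appendix

\section{Total variation distance of compositions}\label{sec:tv}

The following standard telescoping argument is also used by \citet{di4c}.

\begin{lem}\label{lem:tel}
Let $P_1,\dots,P_N$ and $G_0,\dots,G_N$ be Markov kernels on $\X$, with $G_0$ the identity. If distributions $\rho_0,\dots,\rho_N$ satisfy $\rho_{i-1}=P_i\rho_i$, then
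\[
 \TV(\rho_0,G_N\rho_N)\le\sum_{i=1}^N\E_{\y\sim\rho_i}
 \TV\bigl(G_{i-1}\circ P_i(\cdot|\y),\,G_i(\cdot|\y)\bigr).
\]
\end{lem}
\begin{proof}
Apply the triangle inequality along $G_0\rho_0,\dots,G_N\rho_N$. Then use $G_{i-1}\rho_{i-1}=(G_{i-1}\circ P_i)\rho_i$ and the joint convexity of $\TV$.
\end{proof}

Take $\rho_i=q_{t_i}$, $P_i=q_{t_{i-1}|t_i}$ (defined arbitrarily at states of probability zero) and $G_i=G_{i-1}\circ p_{t_{i-1}|t_i}$. Applying the same kernel $G_{i-1}$ to two distributions cannot increase their distance, so
\begin{equation}\label{eq:tel}
 \Err_N\le\sum_{i=1}^N\Delta(t_{i-1},t_i),
 \qquad
 \Delta(s,t):=\E_{\y\sim q_t}\TV\bigl(q_{s|t}(\cdot|\y),\,p_{s|t}(\cdot|\y)\bigr).
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rate}(a)}\label{sec:upper}

We first bound the error of one step, with the convention $0/0=0$.

\begin{lem}\label{lem:step}
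For $s<t$, let $\eta=DL(t-s)$ and $J_{s,t}(\y)=\PP(\x_s\ne\y,\ \x_t=\y)$. Then
\[
 \Delta(s,t)\le\eta^2+D^2\sum_{\y\in\X}\frac{J_{s,t}(\y)^2}{q_t(\y)} .
\]
\end{lem}
\begin{proof}
Fix $\y$ with $q_t(\y)>0$, and put $\mu=q_{s|t}(\cdot|\y)$ and $\nu=p_{s|t}(\cdot|\y)$. Let $K=K(\x)$ be the number of coordinates in which $\x$ differs from $\y$. Given $f:\X\to[0,1]$, define
\[
 g(\x)=f(\y)+\sum_{d=1}^D\bigl(f(x^d,\y^{\setminus d})-f(\y)\bigr),
\]
where $(x^d,\y^{\setminus d})$ is $\y$ with its $d$-th entry replaced by $x^d$. Since $\mu$ and $\nu$ have the same marginals, $\E_\mu g=\E_\nu g$. If $K\le1$, then $f(\x)=g(\x)$. If $K\ge2$, then
\[
 f(\x)-g(\x)=\bigl(f(\x)+(K-1)f(\y)\bigr)-\sum_{d:\,x^d\ne y^d}f(x^d,\y^{\setminus d})
\]
is a difference of two numbers in $[0,K]$. Thus $|f-g|\le K(K-1)$ everywhere, and so
\begin{equation}\label{eq:pairs}
 \TV(\mu,\nu)\le\E_\mu[K(K-1)]+\E_\nu[K(K-1)].
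\end{equation}

Here $K(K-1)$ counts ordered pairs of distinct coordinates that have both changed. Averaged over $\y\sim q_t$, the first term becomes
\[
 \sum_{d\ne d'}\PP\bigl(x_s^d\ne x_t^d,\ x_s^{d'}\ne x_t^{d'}\bigr)\le\eta^2,
\]
because, given $\x_s$, the coordinates change independently, each with probability at most $L(t-s)$ by \eqref{eq:hold}. Under $\nu$ the coordinates also change independently, each with probability at most $1-\mu(\y)=J_{s,t}(\y)/q_t(\y)$. The second term is therefore at most $D^2J_{s,t}(\y)^2/q_t(\y)^2$. Averaging it over $\y\sim q_t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Now $\eta=\Lambda/N$. Fix $\y$, and write $u_i=q_{t_i}(\y)$ and $J_i=J_{t_{i-1},t_i}(\y)$. By \eqref{eq:hold}, a forward step leaves any given state unchanged with probability at least $e^{-\eta}\ge1-\eta$. Hence
\[
 J_i\le\eta,\qquad J_i\le u_i-e^{-\eta}u_{i-1}.
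\]
If $\gamma>0$, then $J_i^2/u_i\le e^\Lambda\eta^2/\gamma$, and the rate $O(1/N)$ already follows from \eqref{eq:tel} and Lemma~\ref{lem:step}.

To obtain the stated bound for all $\gamma\ge0$, note that $J_i\le\min\{u_i,\eta\}\le2\eta u_i/(u_i+\eta)$. Together with $1-z\le-\log z$, this gives
\[
 \frac{J_i^2}{u_i}
 \le\frac{2\eta J_i}{u_i+\eta}
 \le2\eta\Bigl(1-e^{-\eta}\,\frac{u_{i-1}+\eta}{u_i+\eta}\Bigr)
 \le2\eta\Bigl(\eta+\log\frac{u_i+\eta}{u_{i-1}+\eta}\Bigr).
\]
The logarithms telescope, and since $\eta\ge1/N$, their sum is
\[
 \log\frac{u_N+\eta}{u_0+\eta}\le\log\Bigl(1+\frac1{\gamma+\eta}\Bigr)\le\ell_N(\gamma).
\]
Summing over $\y$, we obtain from \eqref{eq:tel} and Lemma~\ref{lem:step} that
\[
 \Err_N\le\frac{\Lambda^2+2D^2|\cS|^D\Lambda\bigl(\Lambda+\ell_N(\gamma)\bigr)}{N}.
\]
The claim follows because $\Lambda\ge1$ and $\ell_N(\gamma)\ge\log2>1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(b)}\label{sec:lower}

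\begin{proof}
In Example~\ref{eg} we have $q^d_{t|s}(1|0)=(t-s)/(1-s)$, and therefore
\[
 q_t(00)=\beta(1-t)^2,\qquad q_t(01)=q_t(10)=\beta(1-t^2),\qquad
 w_t:=q_t(11)=\beta(1+t)^2-(\beta-\gamma).
\]
All four are positive for $t>0$, so the sampler is uniquely defined. Since $3/10\le\beta\le1/3$, we also have $w_t\le\gamma+t$ and $\beta(\beta-\gamma)\ge3/50$.

Let $s<t$ be consecutive timesteps, and put $\ve=t-s=1/(2N)$. A coordinate that equals $0$ at time $t$ also equals $0$ at time $s$. Thus, given $\x_t=\y\ne11$, at most one coordinate of $\x_s$ is random, and $p_{s|t}(\cdot|\y)=q_{s|t}(\cdot|\y)$. For $\mu=q_{s|t}(\cdot|11)$, Bayes' rule gives
\[
 \mu(00)=\frac{\beta\ve^2}{w_t},\qquad
 \mu(01)=\mu(10)=\frac{\beta(1+s)\ve}{w_t},\qquad
 \mu(11)=\frac{w_s}{w_t}.
\]
In each entry, a $2\times2$ probability table differs from the product of its marginals by plus or minus its determinant. Explicitly,
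\begin{equation}\label{eq:det}
 p_{s|t}(\cdot|11)-\mu=\kappa_t\,(\delta_{00}-\delta_{01}-\delta_{10}+\delta_{11}),
\end{equation}
where
\[
 \kappa_t=\mu(01)\mu(10)-\mu(00)\mu(11)=\frac{\beta(\beta-\gamma)\ve^2}{w_t^2}>0 .
\]
In particular, $\hat q_s(11)\ge\hat q_t(11)\,w_s/w_t$. By induction from $\hat q_T=q_T$, we get $\hat q_t(11)\ge w_t$ at every timestep.

We now track the mass sent to $00$. Let $h_t(\y)=\PP(\x_0=00\mid\x_t=\y)$ for $t>0$, and let $h_0$ be the indicator of $00$. The Markov property gives $h_t(\y)=\sum_{\x}h_s(\x)q_{s|t}(\x|\y)$. Moreover,
\[
 h_s(00)=1,\qquad h_s(01)=h_s(10)=\frac{s}{1+s}\le\frac13,\qquad h_s(11)\ge0 .
\]
Hence, by \eqref{eq:det},
\[
 \E_{\hat q_s}h_s-\E_{\hat q_t}h_t
 =\hat q_t(11)\,\kappa_t\Bigl(1-\frac{2s}{1+s}+h_s(11)\Bigr)
 \ge\frac{w_t\kappa_t}{3}\ge\frac{\ve^2}{50(\gamma+t)} .
\]
Over the $N$ steps, the left-hand sides sum to $\E_{\hat q_0}h_0-\E_{q_T}h_T=\hat q_0(00)-q_0(00)$. Therefore
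\[
 \Err_N\ge\frac1{100N}\sum_{i=1}^N\frac1{i+2\gamma N}
 \ge\frac1{100N}\log\Bigl(1+\frac{N}{1+2\gamma N}\Bigr)
 \ge\frac{\ell_N(\gamma)}{300N}.
\]
The last step uses $N/(1+2\gamma N)\ge\frac13\min\{N,1/\gamma\}$ and $\log(1+z/3)\ge\frac13\log(1+z)$ for $z\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zeros}}\label{sec:zeros}

\begin{proof}
(a) Let $m_t$ be the probability that a coordinate is masked by time $t$. Under $\nu=p_{s|t}(\cdot|\y)$, coordinate $d$ changes with probability
\[
 a^d(\y)=\frac{m_t-m_s}{m_t}\,\bm{1}\{y^d\text{ is masked}\}.
\]
For $\y\sim q_t$, these variables are independent, each with mean $m_t-m_s\le L(t-s)$. The second term of \eqref{eq:pairs} equals $\sum_{d\ne d'}a^d(\y)a^{d'}(\y)$, so its mean is at most $\eta^2$, like that of the first. Thus $\Delta(s,t)\le2\eta^2$, and \eqref{eq:tel} gives the claim.

(b) Fix $\y$ and put $F(t)=e^{DLt}q_t(\y)$. This function is nonnegative, and it is nondecreasing by \eqref{eq:hold}. Since the rates are continuously differentiable, the forward equation gives $|F'|,|F''|\le M$ on $[0,T]$, for some $M>0$ independent of $\y$ and $q_0$.

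For $s<t$, write $F(t)-F(s)=v(t-s)$, where $v=F'(\xi)\in[0,M]$ for some $\xi\in(s,t)$. By \eqref{eq:hold}, $J_{s,t}(\y)\le e^{-DLt}v(t-s)$, so we may assume $v>0$. We have $F'\ge v/2$ at all points of $[0,t]$ within distance $v/(2M)$ of $\xi$. Hence $F(t)\ge\frac v2\min\{t,\frac v{2M}\}$, and
\[
 \frac{J_{s,t}(\y)^2}{q_t(\y)}\le\frac{v^2(t-s)^2}{F(t)}
 \le(t-s)^2\max\Bigl\{\frac{2M}{t},\,4M\Bigr\}.
\]
Since $t\le T$, Lemma~\ref{lem:step} yields $\Delta(s,t)\le C'(t-s)^2/t$, with $C'$ independent of $s$, $t$ and $q_0$. For $t_i=T(i/N)^2$ we have $(t_i-t_{i-1})^2/t_i\le4T/N^2$. Thus \eqref{eq:tel} gives $\Err_N\le4C'T/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:distil}}\label{sec:distil}

\begin{proof}
Apply Lemma~\ref{lem:tel} with $\rho_i=r_{t_i}$, $P_i=p^\psi_{t_{i-1}|t_i}$ and $G_i=p^\theta_{0|t_i}$ for $i\ge1$. Pinsker's inequality states that $\TV(\mu,\nu)\le(\KL(\mu\Vert\nu)/2)^{1/2}$. Together with Jensen's inequality, it bounds the term $i=1$ by $(\cL_\mathrm{distil}/2)^{1/2}$ and the term $i=n+1$ by $(\cL_{\mathrm{consis},n}/2)^{1/2}$.
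\end{proof}

\end{document}
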